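\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CA}{\mathcal A}
\newcommand{\CD}{\mathcal D}
\newcommand{\CH}{\mathcal H}
\newcommand{\CL}{\mathcal L}
\newcommand{\CX}{\mathcal X}
\newcommand{\CY}{\mathcal Y}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\Hwr}{\CH_{\mathrm{wr}}}
\newcommand{\Hbin}{\CH_{\mathrm{bin}}}
\newcommand{\Hotp}{\CH_{\mathrm{otp}}}
\newcommand{\defn}[1]{\textbf{#1}}
\renewcommand{\epsilon}{\varepsilon}

\title{Losses and Labels Do Not Suffice for Multiclass Learning}
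\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local regularization is known to fail on some learnable multiclass problems, both in the transductive model \citep{jafar} and in the PAC model \citep{hou,asilis26}. We extend this failure to every \emph{loss-based} learner: any algorithm whose prediction depends only on the test point, the training labels, and the loss of each hypothesis on each training example. We construct a class of DS dimension $1$ that can be learned to error $1/(m+1)$ from $m$ examples, but on which every loss-based learner has worst-case error $1$, at every sample size and in both models. Randomness, fresh unlabeled data, and predicting a list of labels do not help, and weighted local regularization is ruled out as a special case. We also separate the two models with respect to local regularization. A \emph{binary} class of VC dimension $2$ has no transductive local regularizer, and the one-time pad class of \citet{jafar} is PAC learnable by a local regularizer, contrary to their conjecture.
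\end{abstract}

\section{Introduction}

Most general-purpose learning algorithms use the training data in one way, namely to grade the hypotheses in a class $\CH$. Empirical risk minimization (ERM) selects a hypothesis with the best grade, and structural risk minimization first adjusts the grades by a measure of complexity. Bayesian methods turn the grades into weights, while bagging and boosting regrade on resampled or reweighted data and take a vote. For binary classification this is all that learnability requires \citep{behw}, and the same holds for any finite number of labels \citep{dsbs}.

With infinitely many labels, the individual templates fail one after another. \citet{ds} found learnable classes with no proper learner, and \citet{ahv} extended this to finite aggregations of proper learners. The algorithms that succeed in general are instead built from one-inclusion graphs \citep{ds,brukhim,pabbaraju}. \citet{asilis24a} recast such algorithms as regularization, using a regularizer that depends on both the test point and the unlabeled training points. They then asked whether a \emph{local regularizer}, which depends on the test point alone, would do as well \citep{asilis24b}.

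Three papers answer this question, and they are the closest to ours. \citet{jafar} used secret sharing to build a class $\Hotp$, of DS dimension at most $2$, on which every local regularizer has transductive error at least $1/4$. They conjectured that $\Hotp$ is also hard in the PAC model. \citet{hou} settled the PAC model with a different class of DS dimension at most $2$, forcing expected error at least $1/(48e)$. Independently, \citet{asilis26} gave a PAC counterexample and also ruled out \emph{weighted} local regularization, which trades the regularizer against empirical risk. These results leave room for a better rule for turning grades into predictions. Indeed, the proofs of \citet{jafar} and \citet{hou} exploit the fact that a regularizer cannot have cyclic preferences, and one simple rule learns both of their classes: if only one label has appeared then predict it, and otherwise use the unique consistent hypothesis.

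We show that in general there is no such rule. Call a learner \emph{loss-based} if it sees the test point, the training labels, and the loss of every hypothesis on every training example. It may process this information in any way. Our main result, Theorem~\ref{thm:main}, gives a class of DS dimension $1$ on which every loss-based learner can be forced to err with probability arbitrarily close to $1$, at every sample size, in both the PAC and transductive models. This remains true if the learner may output a list of labels and, in the PAC model, draw fresh unlabeled data, provided that the size of each is fixed by the number of training examples. The failure of ordinary and weighted local regularization follows, now with the smallest possible dimension and the largest possible error (Corollary~\ref{cor:reg}). So does the failure of every vote or posterior average over local regularizers. A general multiclass learner must therefore inspect the very points whose labels it was given.

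Our class borrows the secret-sharing viewpoint of \citet{jafar}, but deals the shares differently. The secret is an element $g$ of a finite group. A datapoint is one coset containing $g$, and its label is another. Together the two cosets determine $g$, whereas the losses on the example depend only on the label. Most of the work goes into making the class learnable under \emph{every} distribution. For this we need a highly noncommutative group, which we obtain from iterated wreath products.

\citet{jafar} also raised the possibility that local regularization behaves differently in the two models. We confirm this in Section~\ref{sec:sep}. First, their transductive theorem, which uses infinitely many labels, already holds for a binary class of VC dimension $2$, with error tending to $1/2$ (Theorem~\ref{thm:binary}). Local regularizers do PAC learn this class, though never with optimal sample complexity. Second, $\Hotp$ itself is PAC learnable by a local regularizer (Theorem~\ref{thm:otp}), so their conjecture is false. To our knowledge, these are the first separations of the two models for local regularization.

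\section{Preliminaries}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ for $n\in\N$, and $[E]\in\{0,1\}$ for the truth value of a statement $E$. The identity of a group is denoted $1$. All domains, label sets, and hypothesis classes in this paper are countable. Each class comes with a fixed enumeration, and the \emph{first} hypothesis of a set is the earliest one in that enumeration.

\subsection{Learning Theory}

Let $\CH\subseteq\CY^\CX$ be a hypothesis class. For an \defn{example} $z=(x,y)\in\CX\times\CY$, put
\[ \CH_z=\{h\in\CH : h(x)=y\}. \]
A \defn{sample} is a sequence $S=(z_1,\dots,z_m)$ of examples. The \defn{empirical risk} of $h$ is $L_S(h)=\frac1m\sum_i[h\notin\CH_{z_i}]$, and the \defn{version space} is $V(S)=\bigcap_i\CH_{z_i}$. We call $S$ realizable if $V(S)\neq\emptyset$. A \defn{learner} $\CA$ maps samples to functions $\CX\to\CY$. It may use a random seed that is independent of the data.

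\begin{definition}
A \defn{transductive instance} is a realizable sample $S=((x_j,y_j))_{j\in[n]}$. Let $S_{-j}$ denote $S$ without its $j$th entry. The \defn{transductive error} of $\CA$ on $S$ is
\[ \frac1n\sum_{j\in[n]}\Pr\big(\CA(S_{-j})(x_j)\neq y_j\big), \]
where the probability is over the seed. We say that $\CA$ \defn{transductively learns} $\CH$ if the supremum of this error over instances of size $n$ tends to $0$ as $n\to\infty$.
\end{definition}

\begin{definition}
For a distribution $\CD$ on $\CX\times\CY$, let $L_\CD(f)=\Pr_{(x,y)\sim\CD}(f(x)\neq y)$. Call $\CD$ realizable if $L_\CD(h)=0$ for some $h\in\CH$. We say that $\CA$ \defn{PAC learns} $\CH$ with sample complexity $m(\epsilon,\delta)$ if $\Pr_{S\sim\CD^m}(L_\CD(\CA(S))>\epsilon)\le\delta$ for all realizable $\CD$, all $\epsilon,\delta\in(0,1)$, and all $m\ge m(\epsilon,\delta)$.
\end{definition}

A finite set $U\subseteq\CX$ is \defn{DS-shattered} if there is a finite nonempty $F\subseteq\CH|_U$ such that, for all $f\in F$ and $x\in U$, some $f'\in F$ differs from $f$ exactly at $x$. The \defn{DS dimension} is the largest size of such a set \citep{ds}. It is $0$ only if $|\CH|\le 1$, and for binary classes it equals the VC dimension.

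\subsection{Local Regularization}

The first form of regularization below is that of \citet{asilis24b}. The second follows the weighted objectives of \citet{asilis26}; we let the weight depend arbitrarily on both the sample and the test point.

\begin{definition}
A \defn{local regularizer} is a map $\psi\colon\CH\times\CX\to\R_{\ge0}$. It \defn{induces} a learner $\CA$ if, for each nonempty realizable $S$ and each $x$, we have $\CA(S)(x)=h(x)$ for some $h$ minimizing $\psi(h,x)$ over $V(S)$. A \defn{weighted local regularizer} also has a weight function $\lambda(S,x)\in\R_{\ge0}$, and $h$ must instead minimize
\[ L_S(h)+\lambda(S,x)\,\psi(h,x) \]
over $\CH$. In either case, the regularizer \defn{learns} $\CH$ if every learner it induces does.
\end{definition}

We consider only regularizers for which these minima are attained, as otherwise no learner is induced. The \defn{canonical learner} of a regularizer always uses the first minimizer. To show that a regularizer fails, it suffices to show that its canonical learner fails.

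\subsection{Loss-Based Learners}

Knowing the set $\CH_z$ amounts to knowing the loss of every hypothesis on $z$. This leads to the family of learners that we study.

\begin{definition}
The \defn{transcript} of a sample $S=((x_i,y_i))_{i\in[m]}$ is the sequence
\[ \tau(S)=\big((y_i,\ \CH_{(x_i,y_i)})\big)_{i\in[m]}. \]
A learner is \defn{loss-based} if $\CA(S)(x)$ is a function of $\tau(S)$, $x$, and the seed. More generally, a \defn{loss-based $\ell$-list learner} $\CL$ maps $\tau(S)$, a possibly empty sequence $W$ of auxiliary unlabeled points, a test point $x$, and a seed to a set $\CL(\tau(S),W,x)$ of at most $\ell$ labels.
\end{definition}

The transcript determines the empirical risk of every hypothesis under every reweighting of $S$. Loss-based learners thus include ERM with fixed tie-breaking, bagging and boosting of such an ERM, and Gibbs or Bayesian prediction from a prior that varies with $x$ and $m$. The family is closed under arbitrary votes. Lists let us capture, in addition, rules that tune a parameter with full access to the sample.

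\begin{lemma}\label{lem:reg}
The canonical learner of a local regularizer is loss-based. On realizable samples of size $m$, the prediction of the canonical learner of a weighted local regularizer belongs to the output of a loss-based $(m+2)$-list learner. Both reductions remain valid, with list sizes $1$ and $m+2$, if $\psi$ is itself chosen as a function of $\tau(S)$, $W$, and the seed.
\end{lemma}

\begin{proof}
The first claim holds because $\tau(S)$ determines $V(S)$. For the second, let $h_j$ be the first minimizer of $\psi(\cdot,x)$ on $\{h:L_S(h)=j/m\}$, for each $j\in\{0,\dots,m\}$ for which a minimizer exists. Let $h_\circ$ be the first element of $V(S)$. These hypotheses are determined by $\psi$, $\tau(S)$, and $x$. We list their predictions at $x$.

If $\lambda(S,x)=0$, the canonical learner uses $h_\circ$. Otherwise, suppose it uses $h$, and let $L_S(h)=j/m$. Then $h$ minimizes $\psi(\cdot,x)$ among hypotheses of empirical risk $j/m$, and every other such minimizer has the same objective value. Hence $h=h_j$. The last claim is immediate from this description of the list.
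\end{proof}

\section{Pivoted Classes}

This section isolates the property that will make our class learnable. Informally, each label at a point has a designated representative, and any example that is compatible with two labels at that point is compatible with their representatives.

\begin{definition}
An example $z$ is \defn{shared} if $|\CH_z|\ge2$. The class $\CH$ is \defn{pivoted} if each shared example $z$ can be assigned a \defn{pivot} $c(z)\in\CH_z$ so that the following holds. Whenever $z=(x,y)$ and $z'=(x,y')$ are shared with $y\neq y'$, and $\zeta$ is an example for which $\CH_\zeta$ meets both $\CH_z$ and $\CH_{z'}$, we have $c(z)\in\CH_\zeta$.
\end{definition}

We show that the one-inclusion graphs of a pivoted class are forests. The passage from there to a learner is the standard one of \citet{hlw}.

\begin{proposition}\label{prop:pivot}
A pivoted class has DS dimension at most $1$. It has a learner with transductive error at most $1/n$ on every instance of size $n$, and with expected error at most $1/(m+1)$ when trained on $m$ draws from any realizable distribution.
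\end{proposition}

\begin{proof}
Fix a finite nonempty $U\subseteq\CX$. Let $\Phi_U$ be the bipartite graph that joins each \emph{behavior} $f\in\CH|_U$ to the \emph{questions} $(x,f|_{U\setminus\{x\}})$, for $x\in U$. We claim that $\Phi_U$ is a forest.

Suppose that $f_1,q_1,f_2,\dots,f_t,q_t$ is a cycle, with indices taken modulo $t$. Let $x_s$ be the point named by $q_s$. Then $f_s$ and $f_{s+1}$ differ exactly at $x_s$. Also $x_{s-1}\neq x_s$, because $f_s$ is adjacent to only one question per point. So at each $x\in U$, one of $f_{s-1},f_{s+1}$ agrees with $f_s$. It follows that every example $(x,f_s(x))$ is shared.

Now let $f,f'$ be consecutive behaviors on the cycle, in either order, and let $x$ be the point at which they differ. For each $x'\in U\setminus\{x\}$, the set $\CH_{(x',f(x'))}$ contains a hypothesis realizing $f$ and one realizing $f'$. It therefore contains the pivot $c(x,f(x))$. This pivot also agrees with $f$ at $x$, so
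\begin{equation}\label{eq:pivot}
f=c(x,f(x))|_U .
\end{equation}
Take $x=x_1$. The label at $x$ must eventually return to $f_1(x)$, so there is a least $s\in\{2,\dots,t\}$ with $x_s=x$. We have $s\ge3$ and $f_2(x)=f_s(x)$. Applying \eqref{eq:pivot} to the pairs $(f_2,f_1)$ and $(f_s,f_{s+1})$ gives $f_2=f_s$, a contradiction. This proves the claim.

If $|U|\ge2$ and $U$ were DS-shattered, then $\Phi_U$ would have a finite subgraph of minimum degree at least $2$, and hence a cycle. So the DS dimension is at most $1$.

To define the learner, root each component of each $\Phi_U$ at a behavior. If the test point $x$ occurs in the sample, repeat its label. Otherwise let $U$ consist of $x$ and the sample points. A realizable sample specifies a question of $\Phi_U$, and we predict the value at $x$ of that question's parent.

On a transductive instance, $U$ does not depend on which entry is held out. The true behavior is the parent of all but at most one of its adjacent questions, so at most one entry is mispredicted. Applying this to $m+1$ i.i.d.\ examples and using exchangeability gives the bound on the expected error.
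\end{proof}

By Markov's inequality, this learner is also a PAC learner.

\section{Insufficiency of Loss-Based Learning in Both Models}\label{sec:main}

We now construct the class $\Hwr$ and prove the main theorem. The class is built from the cosets of a finite group. Cosets were used in multiclass learning by \citet{brukhim}, who relied on a construction of \citet{js}. Finite groups with retractions onto their standard subgroups, or with no short cycles of cosets, are studied there and by \citet{arzhantseva}, \citet{otto}, and \citet{abo}. The next two lemmas belong to that circle of ideas. We need only a weak property, for which iterated wreath products give a short direct proof.

\begin{lemma}\label{lem:group}
For all integers $N\ge0$ and $r\ge2$, there is a finite group $G$ with endomorphisms $\pi_P$, for $P\subseteq[N]$, such that the subgroups $G_P=\pi_P(G)$ satisfy the following.
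\begin{itemize}
\item[(i)] $\pi_P\circ\pi_Q=\pi_{P\cap Q}$ for all $P,Q$, and $G_\emptyset=\{1\}$.
\item[(ii)] $|G_{\{t\}}|=r$ for each $t\in[N]$.
\item[(iii)] If $P\cap Q=\emptyset$, $a\in G_P\setminus\{1\}$, and $w\in G_Q\setminus\{1\}$, then $aw\neq wa$.
\end{itemize}
\end{lemma}

We will freely use three consequences of (i): $G_P$ is the set of fixed points of $\pi_P$; $\pi_Q(G_P)=G_{P\cap Q}$; and $G_P\cap G_Q=G_{P\cap Q}$.

\begin{proof}
We induct on $N$, starting from the trivial group at $N=0$. Let $F$ and $(\rho_P)$ be the group and endomorphisms for $N-1$. For $P\subseteq[N]$, abbreviate $\rho_{P\setminus\{N\}}$ and $F_{P\setminus\{N\}}$ to $\rho_P$ and $F_P$.

Let $\Z_r[F]$ be the additive group of formal sums $\phi=\sum_{f\in F}\phi_f\, f$ with coefficients in $\Z_r$. The group $F$ acts on it by left multiplication. Let $G$ be the wreath product $\Z_r[F]\rtimes F$, with
\[ (\phi,f)(\phi',f')=(\phi+f\phi',\ ff'). \]
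Extend $\rho_P$ linearly to $\Z_r[F]$, and set
\[ \pi_P(\phi,f)=\big([N\in P]\cdot\rho_P(\phi),\ \rho_P(f)\big). \]
This is a homomorphism because $\rho_P(f\phi')=\rho_P(f)\rho_P(\phi')$. Property (i) is inherited from $F$. For (ii), we have $G_{\{t\}}=\{0\}\times F_{\{t\}}$ when $t<N$, and $G_{\{N\}}=\{(c\cdot 1_F,1_F):c\in\Z_r\}$.

For (iii), we may assume by symmetry that $N\notin Q$. Then $w=(0,w_0)$ with $w_0\in F_Q\setminus\{1\}$. Also $a=(\phi,a_0)$, where $a_0\in F_P$ and $\phi$ is supported on $F_P$. Suppose that $aw=wa$, that is,
\[ (\phi,\ a_0w_0)=(w_0\phi,\ w_0a_0). \]
Property (iii) for $F$ gives $a_0=1$, and so $\phi\neq0$. Pick $f$ in the support of $\phi$. Since $w_0\phi=\phi$, the element $w_0f$ is in the support too. Thus $f$ and $w_0f$ both lie in $F_P$, and $w_0\in F_P\cap F_Q=\{1\}$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:coset}
Let $G$ be as in Lemma~\ref{lem:group}, let $P,R\subseteq[N]$, and let $Q=[N]\setminus P$. If $a,b\in G_P$, $w\in G_Q\setminus\{1\}$, and $awb\in G_R$, then $a\in G_R$.
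\end{lemma}

\begin{proof}
First, $w=\pi_Q(awb)\in\pi_Q(G_R)\subseteq G_R$. Hence $awb=\pi_R(awb)=\pi_R(a)\,w\,\pi_R(b)$. This rearranges to
\[ a'w=wb',\qquad\text{where } a'=\pi_R(a)^{-1}a \text{ and } b'=\pi_R(b)\,b^{-1}. \]
Both $a'$ and $b'$ lie in $G_P$, and $\pi_P(w)=1$. Applying $\pi_P$ therefore gives $a'=b'$. So $a'$ commutes with $w$, and (iii) forces $a'=1$. Thus $a=\pi_R(a)\in G_R$.
\end{proof}

\begin{definition}\label{def:class}
For each $n\ge2$, let $G=G^{(n)}$ be the group of Lemma~\ref{lem:group} with $r=n$ and $N=2^n$. Regard the groups for different $n$ as disjoint, and identify the elements of $[N]$ with the subsets $T\subseteq[n]$. For $i\in[n]$ and $g\in G$, define
\[ K_i=G_{\{T\,:\,i\in T\}},\qquad M_i=G_{\{T\,:\,i\notin T\}},\qquad x_i(g)=(n,i,gM_i),\qquad y_i(g)=(n,i,gK_i). \]
The domain $\CX$ consists of all the points $x_i(g)$, over all $n$, $i$, and $g$. The label set $\CY$ consists of all the $y_i(g)$, together with a private label $\bot_g$ for each $g$. For $g\in G^{(n)}$, let
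\[ h_g(x)=\begin{cases} y_i(g) & \text{if } x=(n,i,C) \text{ and } gK_i\cap C\neq\emptyset,\\ \bot_g & \text{otherwise.}\end{cases} \]
Finally, $\Hwr=\{h_g : g\in G^{(n)},\ n\ge2\}$.
\end{definition}

Private labels are a device from the Cantor classes of \citet{dsbs} and \citet{ds}. Since $h_g$ outputs $\bot_g$ at the points belonging to other values of $n$, distinct group elements give distinct hypotheses.

Write $z_i(g)=(x_i(g),y_i(g))$. As $K_i\cap M_i=\{1\}$, we have $gK_i\cap gM_i=\{g\}$. The point and the label of $z_i(g)$ are thus two shares that together determine $g$. On the other hand, the definition gives
\begin{equation}\label{eq:loss}
(\Hwr)_{z_i(g)}=\{h_f : f\in gK_i\},
\end{equation}
so the losses on $z_i(g)$ depend only on its label.

\begin{lemma}\label{lem:pivoted}
$\Hwr$ is pivoted.
\end{lemma}

\begin{proof}
Write $\CH=\Hwr$. Let $(x,y)$ be shared, and take $h_f\in\CH_{(x,y)}$. The label $y$ is not private, so $x=(n,i,C)$, $y=y_i(f)$, and there is some $u\in fK_i\cap C$. Then $(x,y)=z_i(u)$, and the example determines $u$. We take $h_u$ as its pivot.

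Consider shared examples $z_i(u)$ and $z_i(u')$ with the same point and different labels. Then $w=u^{-1}u'$ lies in $M_i\setminus\{1\}$. Suppose that $\CH_\zeta$ meets both $\CH_{z_i(u)}$ and $\CH_{z_i(u')}$. By \eqref{eq:loss}, it contains $h_{ua}$ and $h_{u'b}$ for some $a,b\in K_i$. These hypotheses are distinct, so $\zeta$ is shared. By the previous paragraph and \eqref{eq:loss}, $\CH_\zeta=\{h_f:f\in uaK_j\}$ for some $j\in[n]$. In particular,
\[ a^{-1}wb=(ua)^{-1}(u'b)\in K_j . \]
Lemma~\ref{lem:coset} yields $a^{-1}\in K_j$. Therefore $u\in uaK_j$, which says that $h_u\in\CH_\zeta$.
\end{proof}

\begin{theorem}\label{thm:main}
$\Hwr$ has DS dimension $1$, and with $m$ training examples it can be learned to transductive error and expected PAC error at most $1/(m+1)$. However, for all integers $m,\ell\ge1$ and $k\ge0$, every $\eta>0$, and every loss-based $\ell$-list learner $\CL$, the following hold.
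\begin{itemize}
\item[(a)] There is a realizable distribution $\CD$, with marginal $\CD_\CX$, such that
\[ \Pr\big(y\in\CL(\tau(S),W,x)\big)\le\eta \]
for independent $S\sim\CD^m$, $W\sim\CD_\CX^k$, and $(x,y)\sim\CD$.
\item[(b)] There is a transductive instance $S=((x_j,y_j))_{j\in[m+1]}$ on distinct points such that
\[ \frac1{m+1}\sum_{j\in[m+1]}\Pr\big(y_j\in\CL(\tau(S_{-j}),\emptyset,x_j)\big)\le\eta . \]
\end{itemize}
In particular, no loss-based learner learns $\Hwr$ in either model.
\end{theorem}

\begin{proof}
The first sentence follows from Lemma~\ref{lem:pivoted} and Proposition~\ref{prop:pivot}, since $|\Hwr|\ge2$. For the lower bounds, choose $n\ge m+1$ with $(m(k+1)+\ell)/n\le\eta$, and draw $g$ uniformly from $G=G^{(n)}$. Both parts rest on the following lemma.

\begin{quote}
\begin{lemma}\label{lem:hide}
Fix $i_1,\dots,i_m\in[n]$, put $T=\{i_1,\dots,i_m\}$, and fix $j_0,j_1,\dots,j_k\in[n]\setminus T$. Let $S=(z_{i_s}(g))_{s\in[m]}$ and $W=(x_{j_s}(g))_{s\in[k]}$. Then
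\[ \Pr\Big(y_{j_0}(g)\in\CL\big(\tau(S),W,x_{j_0}(g)\big)\Big)\le\frac{\ell}{n}. \]
\end{lemma}
\begin{proof}
Let $Z=G_{\{T\}}$, a subgroup of order $n$. By Definition~\ref{def:class}, $Z\subseteq K_i$ for $i\in T$. For $j\notin T$, we have $Z\subseteq M_j$ and $Z\cap K_j=\{1\}$.

Generate $g$ as $g_0\sigma$, with $g_0\in G$ and $\sigma\in Z$ independent and uniform. Condition on $g_0$ and on the seed. For $i\in T$ we have $gK_i=g_0K_i$, so by \eqref{eq:loss} the transcript $\tau(S)$ does not depend on $\sigma$. For $j\notin T$ we have $gM_j=g_0M_j$, so neither $W$ nor the test point depends on $\sigma$. The list is therefore fixed. But the $n$ cosets $g_0\sigma K_{j_0}$ are distinct, because $Z\cap K_{j_0}=\{1\}$. So the correct label is uniform over $n$ values, and the list contains at most $\ell$ of them.
\end{proof}
\end{quote}

For (a), let $\CD_g$ be uniform on $z_1(g),\dots,z_n(g)$. It is realized by $h_g$. Sampling $S$, $W$, and the test example from $\CD_g$ amounts to drawing the indices $i_1,\dots,i_m,j_0,\dots,j_k$ uniformly from $[n]$, independently of one another and of $g$. The probability that some $j$-index equals some $i$-index is at most $m(k+1)/n$. For every other choice of indices, Lemma~\ref{lem:hide} applies. Averaged over $g$, the success probability is thus at most $(m(k+1)+\ell)/n\le\eta$, and so some $\CD_g$ is as required.

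For (b), take the instance $(z_1(g),\dots,z_{m+1}(g))$. For each held-out index $j$, apply Lemma~\ref{lem:hide} with $T=[m+1]\setminus\{j\}$, $j_0=j$, and $k=0$. The success probability, averaged over $j$ and $g$, is at most $\ell/n\le\eta$. Hence some $g$ is as required.
\end{proof}

\begin{corollary}\label{cor:reg}
Let $\CA$ be the canonical learner of a local regularizer for $\Hwr$, weighted or not. For every $m\ge1$ and $\eta>0$, $\CA$ has transductive error at least $1-\eta$ on some instance of size $m+1$. It also has expected error at least $1-\eta$ when trained on $m$ draws from some realizable distribution. This holds even if $\psi$ is chosen using randomness, the transcript, and (in the PAC model) any number $k(m)$ of fresh unlabeled points.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:reg}, there is a loss-based $(m+2)$-list learner whose list contains the true label whenever $\CA$ is correct. Apply Theorem~\ref{thm:main}.
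\end{proof}

\begin{remark}
Model selection does not rescue these learners. Suppose that a learner has $\ell(m)$ loss-based rules available and chooses among them with full access to $S$, say by cross-validation. Its prediction then lies in a loss-based list of size $\ell(m)$, so Theorem~\ref{thm:main} applies.
\end{remark}

\section{Separating the PAC and Transductive Models}\label{sec:sep}

The infinite label set in Theorem~\ref{thm:main} is unavoidable. With finitely many labels, every ERM PAC learns every learnable class \citep{dsbs}. We now show that local regularization nevertheless fails transductively with only two labels. We then return to $\Hotp$.

\subsection{A Binary Class}

Call $\CA$ a \defn{version-space learner} if $\CA(S)(x)$ is a function of $V(S)$, $|S|$, $x$, and the seed. The canonical learner of an unweighted local regularizer is one, even if the regularizer is random or depends on the sample size.

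\begin{definition}
For each $n\ge2$, fix a prime $p\ge n$. Let $\Gamma_n$ be the bipartite graph with sides
\[ A_n=\{0,\dots,n-1\}\times\Z_p \qquad\text{and}\qquad B_n=\{0,\dots,n-2\}\times\Z_p, \]
regarded as disjoint, in which $(s,t)\in A_n$ is adjacent to $(u,v)\in B_n$ when $v\equiv su+t \pmod p$. Let $\Gamma$ be the disjoint union of the $\Gamma_n$, with sides $A$ and $B$. Write $N[v]$ for the set consisting of a vertex $v$ and its neighbors.

The domain has a point $x_a$ for each $a\in A$, and a point $x_{ab}$ for each edge $ab$ with $a\in A$ and $b\in B$. The class $\Hbin$ has one hypothesis $h_v$ for each vertex $v$, given by
\[ h_v(x_a)=\big[v\in N[a]\big],\qquad h_v(x_{ab})=\big[v\in N[b]\setminus\{a\}\big]. \]
\end{definition}

Vertices of $A_n$ have degree $n-1$, and vertices of $B_n$ have degree $n$. So $\Gamma_n$ has $(2n-1)p$ vertices and $n(n-1)p$ edges. It has no $4$-cycle, because two points of $\Z_p^2$ lie on at most one line.

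\begin{lemma}\label{lem:vc}
$\Hbin$ has VC dimension $2$.
\end{lemma}

\begin{proof}
For an edge $ab$, the pair $\{x_a,x_{ab}\}$ is shattered by the hypotheses of $a$, of $b$, of another neighbor of $b$, and of a vertex in a different $\Gamma_n$.

For the upper bound, call $a$ the \emph{center} of $x_a$, and $b$ the center of $x_{ab}$. The set $\Pi(x)=\{v:h_v(x)=1\}$ is the closed neighborhood of the center of $x$, with at most one vertex removed. Suppose that three points are shattered, and let $x,x'$ be any two of them. Then $\Pi(x)\setminus\Pi(x')$ and $\Pi(x)\cap\Pi(x')$ each have at least two elements. The first fact shows that the centers of $x$ and $x'$ are distinct. The second then shows that they are adjacent, since distinct vertices have at most one common neighbor. So the three centers form a triangle in a bipartite graph, which is impossible.
\end{proof}

\begin{theorem}\label{thm:binary}
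The class $\Hbin$, of VC dimension $2$, has the following properties.
\begin{itemize}
\item[(a)] For each $n\ge2$, every version-space learner has transductive error at least $\frac{n-1}{2n-1}$ on some instance of size $n$. Hence no local regularizer transductively learns $\Hbin$.
\item[(b)] Some local regularizer PAC learns $\Hbin$ with sample complexity $O(\frac1\epsilon\log\frac1{\epsilon\delta})$.
\item[(c)] For $\delta=1/6$, every version-space learner has PAC sample complexity $\Omega(\frac1\epsilon\log\frac1\epsilon)$.
\end{itemize}
\end{theorem}

A class of VC dimension $2$ can be PAC learned from $O(1/\epsilon)$ examples at constant confidence \citep{hanneke}. Part (c) thus shows that local regularization is not sample-optimal even in binary classification. Its proof is a coupon collector argument of the kind used against proper learners by \citet{auer} and \citet{bousquet}.

\begin{proof}
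To each vertex $v$ of $\Gamma_n$ we attach an instance $S_v$ of size $n$, labeled by $h_v$. For $b\in B_n$, it consists of the $n$ points $x_{ab}$, all labeled $1$. For $a\in A_n$, it consists of the $n-1$ points $x_{ab}$, all labeled $0$, and the point $x_a$, labeled $1$.

Fix an edge $ab$ and hold out $x_{ab}$. The remaining examples of $S_b$ confine a consistent vertex to $N[b]$ and exclude exactly the neighbors of $b$ other than $a$. In $S_a$, the example at $x_a$ confines a consistent vertex to $N[a]$. Within $N[a]$, each remaining example $(x_{ab'},0)$ excludes exactly $b'$. So in both instances,
\begin{equation}\label{eq:collision}
\text{the version space after holding out } x_{ab} \text{ is } \{h_a,h_b\}.
\end{equation}
Yet the correct label is $0$ in $S_a$ and $1$ in $S_b$.

(a) By \eqref{eq:collision}, for each seed and each edge $ab$, a version-space learner mispredicts $x_{ab}$ in $S_a$ or in $S_b$. Its transductive error, averaged over the vertices of $\Gamma_n$, is therefore at least
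\[ \frac{n(n-1)p}{n\cdot(2n-1)p}=\frac{n-1}{2n-1}. \]

(b) Let $\psi(h,x)$ be the position of $h$ in the enumeration of $\Hbin$. The induced learner outputs a consistent hypothesis. Any such learner for a countable class of VC dimension $d$ has sample complexity $O(\frac1\epsilon(d\log\frac1\epsilon+\log\frac1\delta))$ \citep{behw}.

(c) Let $m=\lceil n\ln n\rceil$, and let $\beta_n$ be the probability that $m$ uniform draws from $n$ items miss exactly one item. The number of missed items converges in distribution to a Poisson variable of mean $1$ \citep{er}, so $\beta_n\to1/e$.

Let $\CD_v$ be uniform on $S_v$. Fix a seed and an edge $ab$. By \eqref{eq:collision}, there is a $v\in\{a,b\}$ such that the learner mispredicts $x_{ab}$ on every size-$m$ sample from $\CD_v$ that misses exactly $x_{ab}$. This event has probability $\beta_n/n$, and on it the error is at least $1/n$. For fixed $v$, these events are disjoint across edges. Averaging over vertices and seeds, some $v$ satisfies
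\[ \Pr_{S\sim\CD_v^m}\Big(L_{\CD_v}(\CA(S))\ge\frac1n\Big)\ \ge\ \beta_n\cdot\frac{n-1}{2n-1}. \]
The right side tends to $1/(2e)>1/6$. For small $\epsilon$, take $n=\lceil1/\epsilon\rceil-1$, so that $1/n>\epsilon$. Then $m(\epsilon,1/6)>n\ln n$.
\end{proof}

\begin{remark}
The dimension in Theorem~\ref{thm:binary}(a) is optimal. Given a binary class of VC dimension $1$, fix any $h_0$ in it and let $\psi(h,x)=[h(x)\neq h_0(x)]$. Consider an instance labeled by $h^*$. A mistake at $x$ requires that $h^*(x)\neq h_0(x)$ and that some hypothesis differ from $h^*$, within the instance, exactly at $x$. Two such points would be shattered by $h^*$, $h_0$, and these two hypotheses. So $\psi$ makes at most one mistake per instance.
\end{remark}

\subsection{The One-Time Pad Class}

We recall the class of \citet{jafar}. Its domain is $\N$. Index binary strings of length $2d$ by $\Z_{2d}$, and call such a string \emph{balanced} if it has exactly $d$ ones. For all $d\ge1$ and $A,B\in\{0,1\}^{2d}$ whose entrywise XOR $A\oplus B$ is balanced, $\Hotp$ contains the hypothesis
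\[ h_{A,B}(x)=\begin{cases}(0,A)&\text{if }(A\oplus B)(x\bmod 2d)=0,\\ (1,B)&\text{if }(A\oplus B)(x\bmod 2d)=1.\end{cases} \]
They prove that no local regularizer learns $\Hotp$ transductively.

Each hypothesis has two labels, so preferring it at $x$ helps one label at the expense of the other. Our regularizer has each label bear this expense at a single residue, specified by a coloring. In the PAC model, a few unseen residues cost little.

\begin{lemma}\label{lem:color}
For each $d\ge1$ there is a map $\chi_d\colon\{0,1\}^{2d}\to\Z_{2d}$ with the following property. For all $A\in\{0,1\}^{2d}$, $b\in\{0,1\}$, $j\in\Z_{2d}$, and $U\subseteq\Z_{2d}$ with $|U|\le d-6$, some balanced $C$ equals $b$ throughout $U$ and satisfies $\chi_d(A\oplus C)=j$.
\end{lemma}

\begin{proof}
The claim is vacuous for $d<6$. For $d\ge6$, choose $\chi_d$ uniformly at random and fix $(A,b,j,U)$. The number of balanced strings equal to $b$ on $U$ is
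\[ \binom{2d-|U|}{d}\ge\binom{d+6}{6}\ge d^2\cdot\frac{9\cdot10\cdot11\cdot12}{720}\ge16d^2. \]
The probability that none of them works is at most $(1-\frac1{2d})^{16d^2}\le e^{-8d}$. There are at most $4^d\cdot2\cdot2d\cdot4^d\le64^d<e^{8d}$ tuples $(A,b,j,U)$, so a union bound completes the proof.
\end{proof}

\begin{theorem}\label{thm:otp}
A $\{0,1\}$-valued local regularizer PAC learns $\Hotp$, with sample complexity at most $\lceil\frac7\epsilon\ln\frac{14}{\epsilon\delta}\rceil$.
\end{theorem}

\begin{proof}
For a label $y=(b,A)$ with $|A|=2d$, put $\chi(y)=\chi_d(A)$. For a hypothesis $h$ with strings of length $2d$, let $\bar h(x)$ be the one of its two labels that it does \emph{not} output at $x$. Define
\[ \psi(h,x)=\big[\chi(\bar h(x))\neq x\bmod 2d\big]. \]
Fix any induced learner, and a distribution realized by a hypothesis $h^*$ with strings of length $2d$. If both labels of $h^*$ occur in the sample $S$, then $V(S)=\{h^*\}$ and the error is $0$.

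Suppose instead that only the label $y=(b,A)$ occurs. Let $R\subseteq\Z_{2d}$ be the set of $d$ residues on which $h^*$ outputs $y$, and let $T\subseteq R$ be the set of residues occurring in $S$. The hypotheses that have $y$ as a label correspond to the balanced strings $C$: the hypothesis $f_C$ outputs $y$ where $C$ equals $b$, and $(1-b,A\oplus C)$ elsewhere. It lies in $V(S)$ exactly when $C$ equals $b$ on $T$. In particular, the learner is correct on every residue in $T$.

We claim that the learner errs on at most six residues of $R$. This is clear if $|T|\ge d-6$, so assume that $|T|\le d-7$. Consider a point $x$ with residue $j\in R\setminus\{\chi(y)\}$. Lemma~\ref{lem:color}, applied with $U=T\cup\{j\}$, gives some $f_C\in V(S)$ with $f_C(x)=y$ and $\psi(f_C,x)=0$. In contrast, any $h\in V(S)$ with $h(x)\neq y$ has $\bar h(x)=y$, and so $\psi(h,x)=1$. Every minimizer therefore predicts $y$ at $x$. This proves the claim.

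Call a subset of $\N$ a \emph{cell} if it is a residue class modulo $2d$ or the preimage under $h^*$ of one of its two labels. We have shown that the learner's mistakes are covered by at most seven cells, none of which contains a sample point. So if the error exceeds $\epsilon$, the sample misses a cell of mass greater than $\epsilon/7$. The masses of all cells sum to at most $2$, so there are at most $14/\epsilon$ such cells. A sample of size $m$ misses one of them with probability at most $\frac{14}{\epsilon}e^{-\epsilon m/7}$. This is at most $\delta$ when $m\ge\frac7\epsilon\ln\frac{14}{\epsilon\delta}$.
\end{proof}

\section{Conclusion}

The failure of local regularization is one instance of a more general obstruction. Already in DS dimension $1$, the training labels and the losses of all hypotheses can carry too little information to predict a test label, however they are processed. The dependence on the unlabeled training points in the learners of \citet{asilis24a} is therefore essential, and an independent unlabeled sample cannot replace it. For local regularization specifically, the PAC and transductive models differ, both on $\Hotp$ and on a binary class of VC dimension $2$.

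We leave two questions open. The groups behind $\Hwr$ have tower-type size, and we do not know how many labels are needed to defeat loss-based learners at a given sample size. We also do not know whether \emph{weighted} local regularizers can transductively learn every binary class of finite VC dimension.

\end{document}
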